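# A Short Proof of the Empirical Likelihood Limit Theorem for Two-Group Comparisons Given a U-Statistic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Yu, Yang, Vexler and Hutson that the empirical likelihood ratio statistic under a two-group U-statistic constraint has a weighted $\chi^2$ limit. One least-squares projection bounds the likelihood ratio from both sides by explicit products. The proof needs no Lagrange multiplier equation and no convex hull assumption, and it treats the univariate and multivariate cases together. We also determine the moment condition, which the original statement leaves unspecified. For a kernel with $m$ arguments, a finite moment of order $2m$ suffices, and no lower order does. More precisely, a nondegenerate square-integrable kernel has the stated limit if and only if its largest summand is $o_p(n^{1/2})$.

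## 1. Introduction

This paper concerns the null distribution of the empirical likelihood (EL) ratio test of Yu et al. [1]. Their test attaches a weight to each of the dependent summands of a two-group U-statistic. Their main theorem says that the log-likelihood ratio, suitably scaled, has a $\chi_1^2$ limit for a scalar kernel and a weighted sum of $\chi_1^2$ variables as its limit for a vector kernel. We derive both assertions from one elementary inequality.

For vectors $\psi_1,\dots,\psi_N$, the EL ratio is

$$R=\max\Big\{\prod_{s} Nw_s:\ w_s\ge 0,\ \sum_s w_s=1,\ \sum_s w_s\psi_s=0\Big\}. \tag{1}$$

The classical analysis of (1), due to Owen [2], studies the maximizer. It obtains a Lagrange multiplier from a convex hull condition, bounds the multiplier, expands the equation that defines it, and substitutes the result into the likelihood. The argument in [1] has this form.

Several later treatments allow dependent summands. Hjort et al. [3, Theorem 2.1] pass to the dual problem and compare its maximum with the maximum of a quadratic approximation. Peng and Schick [4, Lemma 5.2] turn Owen's argument into deterministic inequalities and remove the convex hull assumption, using an interior-point criterion and a sequence of multiplier estimates. The work closest to ours is Namkoong [5, Lemma 1], which, following [6], works directly with the weights. It treats a whole class of divergences, using an explicit linear reweighting together with a local inversion of the derivative of the divergence. Under condition (4) below, the limit theorem can also be deduced from general results of this kind after rescaling. We use none of them.

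Our approach is to regress the constant 1 on the $\psi_s$, without an intercept. If the fitted values $z_s$ lie in $(-1,1)$ and have average $Q$, then

$$\prod_s\frac{1-z_s}{1-Q}\ \le\ R\ \le\ \prod_s\frac{1}{1+z_s}. \tag{2}$$

Each half has a known source. The left side evaluates (1) at the Euclidean likelihood weights of Owen [7], which are also the linear weights used in [5]. The right side is weak duality in the form of the arithmetic–geometric mean inequality (see, e.g., [8, Lemma A.9]). The simplification comes from using the same vector $z$ in both. Since $z$ is a projection of the constant 1, its mean equals its mean square, and the two bounds therefore agree to second order. There is no optimizer to construct, localize or expand.

Section 2 states the results and the exact condition under which they hold. Section 3 checks that condition for common tests, and Section 4 contains concluding remarks. All proofs, including those of the standard U-statistic facts we need, are in the Appendix.

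## 2. Main Results

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples from $F$ and $G$. Put $n=n_1+n_2$, and let $n\to\infty$ with $n_1/n\to r\in(0,1)$. The kernel $h$ takes values in $\mathbb R^q$. It has $m_1\ge1$ arguments from the first group and $m_2\ge1$ from the second, and is symmetric within each group. Write $m=m_1+m_2$.

Let $S$ be the set of choices $s=(i,j)$ of $m_1$ indices from the first group and $m_2$ from the second, and put

$$N=|S|=\binom{n_1}{m_1}\binom{n_2}{m_2},\qquad \psi_s=h(\mathbf X_i,\mathbf Y_j)-\theta_0,\qquad \langle a\rangle=\frac1N\sum_{s\in S}a_s .$$

The U-statistic is $\hat\theta=\theta_0+\langle\psi\rangle$. Its covariance matrix is denoted by $\Sigma$. The test statistic for $H_0:Eh=\theta_0$ is $l(\theta_0)=-2\log R$, with $R$ as in (1). We set $R=0$ if no weights satisfy the constraints.

Let $\psi$ denote the summand formed from the first $m_1$ and $m_2$ observations. Throughout, $H_0$ holds, $E\|\psi\|^2<\infty$, and $H=E\psi\psi^T$ is nonsingular. Define

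$$Z_n=\sqrt n\,\langle\psi\rangle,\qquad \hat H=\langle\psi\psi^T\rangle,\qquad V=\frac{m_1^2}{r}\operatorname{Var}E(\psi\mid X_1)+\frac{m_2^2}{1-r}\operatorname{Var}E(\psi\mid Y_1).$$

The classical limit theorems for U-statistics [9, 10] give

$$Z_n\xrightarrow{d}N_q(0,V),\qquad n\Sigma\to V,\qquad \hat H\xrightarrow{p}H. \tag{3}$$

Our remaining hypothesis is

$$M_n=\max_{s\in S}\|\psi_s\|=o_p(n^{1/2}). \tag{4}$$

It holds whenever $E\|h\|^{2m}<\infty$. Indeed, $N\le n^m$, so for every $\epsilon>0$,

$$P(M_n>\epsilon\sqrt n)\le n^mP(\|\psi\|>\epsilon\sqrt n)\le\epsilon^{-2m}E\big[\|\psi\|^{2m}I(\|\psi\|>\epsilon\sqrt n)\big]\to0 .$$

In the univariate case we write $\eta^2=H$ and $\sigma^2=\Sigma$. The next two results are the two theorems of [1].

*Theorem 1: Let $q=1$ and $V>0$. If (4) holds, and in particular if $E|h|^{2m}<\infty$, then $\gamma(\theta_0)\,l(\theta_0)\xrightarrow{d}\chi_1^2$, where $\gamma(\theta_0)=\eta^2/(N\sigma^2)$.*

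*Theorem 2: For any $q$, if (4) holds, and in particular if $E\|h\|^{2m}<\infty$, then*

$$\frac nN\,l(\theta_0)\xrightarrow{d}\sum_{k=1}^qc_k\chi^2_{1k},$$

*where the $c_k$ are the eigenvalues of $H^{-1}V$ and the $\chi^2_{1k}$ are independent $\chi_1^2$ variables.*

Two conventions of [1] are made explicit here. First, its second theorem compares $l(\theta_0)/N$ with weights computed from $H^{-1}\Sigma$. Both tend to zero, so we have multiplied both by $n$. Second, its proof of the first theorem uses the asymptotic normality of $(\hat\theta-\theta_0)/\sigma$, and is thus written for the nondegenerate case $V>0$. Theorem 2 above allows $V$ to be singular.

The moment hypothesis in [1] is that $E|h|^\alpha$ is finite for an unspecified $\alpha$, and the proof there takes $\alpha=2$. With that value the statement is false. The following result shows that (4) covers every nondegenerate square-integrable kernel for which it is true.

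*Theorem 3: Let $V$ be nonsingular. If the conclusion of Theorem 1 or Theorem 2 holds, then (4) holds.*

*Example 1:* Fix $2<a<2m$. Let both groups have the Pareto law $P(X>x)=x^{-a}$, $x\ge1$, and let $h$ be the product of its $m$ arguments. Then $V>0$, all moments of $h$ of order below $a$ are finite, and $\theta_0$ is inside the convex hull of the kernel values with probability tending to one. Nevertheless,

$$\liminf_{n\to\infty}P\{\gamma(\theta_0)l(\theta_0)\le\epsilon\}\ge\tfrac12\qquad\text{for every }\epsilon>0. \tag{5}$$

Thus no moment of order less than $2m$ is sufficient. For instance, the kernel $h(x,y)=xy$ with $a=3$ has finite variance and violates the conclusion of Theorem 1.

The discrepancy arises in equation (A.3) of [1], which asserts that the multiplier satisfies $\lambda^*=O_p(N^{-1/2})$. That rate cannot hold when $V>0$ and (4) is satisfied. We have $l(\theta_0)/N=2\langle\log(1+\lambda^*\psi)\rangle\le2\lambda^*\langle\psi\rangle$, so it would force $nl(\theta_0)/N=O_p(\sqrt{n/N})=o_p(1)$, contrary to Theorem 1.

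Theorem 3 and Example 1 serve only to show that the hypotheses are sharp. They play no part in the proof of Theorems 1 and 2.

## 3. Adaptations to Various Tests

The four tests developed in [1] concern the area under an ROC curve, the difference of two correlated areas, Gehan's comparison of survival curves, and the multivariate Wilcoxon–Mann–Whitney statistic. All have bounded kernels, so (4) is automatic.

Condition (4) also holds if $\|h\|$ is bounded by a sum of square-integrable functions of single arguments, because the maximum of $n$ identically distributed square-integrable variables is $o_p(n^{1/2})$. A difference of means therefore needs only two moments.

For implementation, (3) and Slutsky's theorem give the following.

*Corollary 1: Under the assumptions of Theorem 1, if $\hat\sigma^2/\sigma^2\xrightarrow{p}1$, then $l(\theta_0)\hat H/(N\hat\sigma^2)\xrightarrow{d}\chi_1^2$.*

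## 4. Concluding Remarks

The inequality (2) is deterministic, so the dependence among the summands enters the proof only through (3) and (4). Its left side exhibits positive feasible weights, which makes a separate convex hull argument unnecessary.

The method also explains the moment threshold. The fitted values $z_s$ are of order $n^{-1/2}\|\psi_s\|$, but there are about $n^m$ of them to keep small. When that fails, a single extreme summand can absorb part of the constraint at little cost in likelihood, and the limit is lost.

## Appendix

The first lemma contains the whole likelihood argument. It holds for arbitrary vectors $\psi_s$, $s\in S$.

**Lemma 1.** *Suppose that $\hat H$ is nonsingular, and put*

$$z_s=\langle\psi\rangle^T\hat H^{-1}\psi_s,\qquad Q=\langle\psi\rangle^T\hat H^{-1}\langle\psi\rangle,\qquad \delta=\max_s|z_s| .$$

*If $\delta\le1/2$, then $|l(\theta_0)/N-Q|\le2\delta Q$.*

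*Proof.* The definitions give

$$\langle z\psi\rangle=\langle\psi\rangle,\qquad \langle z\rangle=\langle z^2\rangle=Q .$$

In particular $Q\le\delta$. Hence the weights $(1-z_s)/\{N(1-Q)\}$ are positive and satisfy both constraints in (1). This is the left side of (2).

Since $z_s$ is linear in $\psi_s$, any feasible weights satisfy $\sum_sw_s(1+z_s)=1$. The arithmetic–geometric mean inequality then gives $\prod_sNw_s(1+z_s)\le1$. This is the right side of (2). Taking logarithms,

$$2\langle\log(1+z)\rangle\ \le\ l(\theta_0)/N\ \le\ 2\log(1-Q)-2\langle\log(1-z)\rangle. \tag{A.1}$$

The power series of the logarithm shows that

$$2\log(1+x)\ge2x-(1+2\delta)x^2\qquad\text{for }|x|\le\delta\le\tfrac12 . \tag{A.2}$$

With $x=z_s$, the left side of (A.1) is at least $2Q-(1+2\delta)Q=(1-2\delta)Q$. With $x=-z_s$ and $\log(1-Q)\le-Q$, the right side is at most $-2Q+2Q+(1+2\delta)Q=(1+2\delta)Q$. ∎

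*Proof of Theorems 1 and 2.*

By (3), $\hat H$ is nonsingular with probability tending to one. By (3) and (4),

$$\delta\le\|\hat H^{-1}\langle\psi\rangle\|\,M_n=O_p(n^{-1/2})\,o_p(n^{1/2})=o_p(1).$$

Lemma 1 and (3) now give

$$\frac nN\,l(\theta_0)=\{1+o_p(1)\}\,Z_n^T\hat H^{-1}Z_n\xrightarrow{d}\xi^TV^{1/2}H^{-1}V^{1/2}\xi,\qquad \xi\sim N_q(0,I).$$

The matrix $V^{1/2}H^{-1}V^{1/2}$ is symmetric and has the same eigenvalues as $H^{-1}V$. Diagonalizing it proves Theorem 2. For $q=1$ the limit is $(V/\eta^2)\chi_1^2$, and multiplying by $\eta^2/(n\sigma^2)\to\eta^2/V$ proves Theorem 1. ∎

For completeness we derive (3) by Hoeffding's projection argument [9].

**Lemma 2.** *Let $f$ be a kernel of the same degrees as $h$, symmetric within each group.*

*(i) If $Ef=0$ and $E\|f\|^2<\infty$, then, with $f_1(X_1)=E(f\mid X_1)$ and $f_2(Y_1)=E(f\mid Y_1)$,*

$$\langle f\rangle=\frac{m_1}{n_1}\sum_{i=1}^{n_1}f_1(X_i)+\frac{m_2}{n_2}\sum_{j=1}^{n_2}f_2(Y_j)+\rho_n,\qquad E\|\rho_n\|^2=O(n^{-2}). \tag{A.3}$$

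*(ii) If $E\|f\|<\infty$, then $E\|\langle f\rangle-Ef\|\to0$.*

*Proof.* Subtract from each $f_s$ the $m$ terms $f_1(X_i)$ and $f_2(Y_j)$ belonging to its arguments. The remainders average to $\rho_n$, and each has conditional mean zero given any single observation. Two remainders that share at most one observation are therefore uncorrelated. The proportion of pairs sharing two or more is $O(n^{-2})$, which proves (i).

For bounded $f$, (ii) follows by applying (i) to $f-Ef$. The general case follows by truncation, since $E\|\langle f\rangle-\langle g\rangle\|\le E\|f-g\|$. ∎

Part (i) with $f=\psi$, together with the ordinary central limit theorem, gives the first two statements in (3). Part (ii) with $f=\psi\psi^T$ gives the third.

*Proof of Theorem 3.*

When $q=1$, the conclusions of Theorems 1 and 2 are equivalent by (3). Replacing $\psi$ by $H^{-1/2}\psi$ changes neither $l(\theta_0)$, nor the $c_k$, nor the validity of (4). So we may assume that $H=I$, and that $T_n=nl(\theta_0)/N$ has the same limit law as $\|Z_n\|^2$.

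*Step 1: an upper bound that does not use (4).* Let $t\in S$ and $p\ge0$ be functions of the data such that $np$ and $e_n=\sqrt n\,p\,\psi_t$ are uniformly bounded. We claim that

$$T_n\le\|Z_n+e_n\|^2+2np+o_p(1). \tag{A.4}$$

Put $g_s=\psi_sI(\|\psi_s\|\le c)$, with $c$ so large that $H_c=Egg^T$ is nonsingular. By Lemma 2, $\hat H_c=\langle gg^T\rangle=\langle\psi g^T\rangle$ converges in probability to $H_c$. Let

$$d=\langle\psi\rangle+p\psi_t,\qquad u_s=d^T\hat H_c^{-1}g_s .$$

Then $\langle u\psi\rangle=d$ and $\delta'=\max_s|u_s|=o_p(1)$. When $\delta'\le1/2$, the weights

$$w_s=\frac{1-u_s+Np\,I(s=t)}{N(1-\langle u\rangle+p)}$$

are feasible. Dropping the extra term in the numerator and using (A.2), we get

$$l(\theta_0)/N\le2\log(1-\langle u\rangle+p)-2\langle\log(1-u)\rangle\le2p+(1+2\delta')\,d^T\hat H_c^{-1}d .$$

Now $\sqrt n\,d=Z_n+e_n$ is tight, and $H_c\to I$ as $c\to\infty$. Multiplying by $n$ proves (A.4).

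*Step 2: the bound with $p=0$ is attained.* Let $D_n=\arctan\|Z_n\|^2-\arctan T_n$. By (A.4) with $p=0$, the negative part of $D_n$ tends to zero in mean. Equality of the limit laws gives $ED_n\to0$. Hence $E|D_n|\to0$, and tightness yields $T_n=\|Z_n\|^2+o_p(1)$. Substituting this in (A.4), we obtain, for every choice of $t$ and $p$ as in Step 1,

$$0\le2e_n^TZ_n+\|e_n\|^2+2np+o_p(1). \tag{A.5}$$

*Step 3: a large summand contradicts (A.5).* Suppose that $P(M_n>\epsilon\sqrt n)\ge\epsilon$ along a subsequence, to which we now restrict. Let $S'\subset S$ consist of the choices that use only the first $\lceil n_k/2\rceil$ observations of group $k$, for $k=1,2$. Let $t$ be the first maximizer of $\|\psi_s\|$ over $S'$, and put $A_n=\{\|\psi_t\|>\epsilon\sqrt n\}$.

A random relabelling within each group preserves the law of the data, and moves any given $s$ into $S'$ with probability $|S'|/N\to2^{-m}$. Therefore $\liminf P(A_n)\ge2^{-m}\epsilon$.

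Take $p=1/(\sqrt n\,\|\psi_t\|)$ on $A_n$ and $p=0$ elsewhere. On $A_n$ we have $\|e_n\|=1$ and $np\le1/\epsilon$. With $K=1+1/\epsilon$, (A.5) implies

$$P(A_n,\ e_n^TZ_n<-K)\to0. \tag{A.6}$$

On the other hand, (A.3) gives $Z_n=Z_n'+Z_n''+o_p(1)$, where $Z_n'$ and $Z_n''$ are the contributions of the first and second halves of the samples to the linear term. Each converges in distribution to $N_q(0,V/2)$, and $Z_n''$ is independent of $(A_n,e_n,Z_n')$. Choose $C$ such that $\limsup P(\|Z_n'\|>C)\le2^{-m-1}\epsilon$. Since $V$ is nonsingular and the unit sphere is compact,

$$\kappa=\liminf_n\ \inf_{\|e\|=1}P(e^TZ_n''<-K-C-1)>0 .$$

Conditioning on the first halves shows that the probability in (A.6) has lower limit at least $2^{-m-1}\epsilon\kappa>0$. This contradiction proves (4). ∎

*Verification of Example 1.*

The moment assertion follows from independence, and $V>0$ because $E(h\mid X_1)$ is a positive multiple of $X_1$. The convex hull assertion holds because $\psi$ takes both signs with positive probability and $S$ contains a growing number of disjoint choices.

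Choose $b$ with $1/(2m)<b<1/a$. In each group, the number of observations exceeding $n^b$ is binomial with mean tending to infinity. So, with probability tending to one, the largest summand $\psi_t$ is at least $n^{mb}-\theta_0$. Since $mb>1/2$, we have $\psi_t/\sqrt n\xrightarrow{p}\infty$.

The event $\{\langle\psi\rangle<0<\psi_t\}$ has probability tending to $1/2$. On it, put $p=-\langle\psi\rangle/\psi_t$. The weights $\{1+Np\,I(s=t)\}/\{N(1+p)\}$ are feasible, so

$$\frac nN\,l(\theta_0)\le2n\log(1+p)\le\frac{2|Z_n|\sqrt n}{\psi_t}=o_p(1).$$

This proves (5). ∎
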